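# Moments of trimmed means for heavy-tailed functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For real data with power tails, trimming produces any prescribed number of finite moments once the sample is large. We ask what remains of this property for the functional trimmed mean of Fraiman and Muniz. We consider a light-tailed process with full support, hit at Poisson times $U$ by shocks $J(t-U)_+^\nu$, where $J$ has a density with power tails of index $\gamma$. The model includes fractionally integrated symmetric stable processes. For large samples, the $\alpha$-trimmed mean at a time $t>\alpha/2$ has the same finite moments as a single curve. At a time $0<t<\alpha/2$ it has exactly the moments of order less than an explicit $\kappa(\nu,\gamma)$, which does not grow with the sample size. For Cauchy shocks and $\nu=0,\frac12,1,\frac32,2$, this index is $3,8,5,14,7$. For integer $\nu$, the large curves that survive trimming at early times are asymptotically B-splines with mutually repelling knots.

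**Key Words:** B-splines, data depth, functional data, heavy tails, trimmed means.

**AMS subject classification:** 62G35, 62R10, 60G70.

## 1 Introduction

For real data, one reason for trimming is that it creates moments. Suppose that $P(|X|>x)$ is of order $x^{-\gamma}$ and that $r$ observations are removed from each end of the sample. The average of the rest is large only if $r+1$ observations are large, so its tail is $O(x^{-(r+1)\gamma})$. With a fixed trimming proportion, any given moment is finite for large samples. Jurečková (1981) used the decay of such tails to compare estimates, and He et al. (1990) related it to the breakdown point.

For vectors, the tails of location estimates were studied by Zuo (2003). Limit laws for depth-trimmed means are given by Zuo (2006) and Cholaquidis et al. (2025).

For curves, Fraiman and Muniz (2001) integrated a univariate depth over time and averaged the deepest observations. They examined robustness by simulation. In their model M4, a curve may receive a shift of fixed size from a random time onwards. It has since been observed that integrated depths can overlook short-lived outliers (Hubert, Rousseeuw and Segaert 2015), and Gervini (2012) obtained breakdown points for trimming based on distances. These results do not say how often an outlier passes through the trimming when the data are heavy-tailed.

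We ask how many moments the functional trimmed mean has, a question that does not seem to have been considered. We answer it for a version of model M4 with a Poisson number of heavy-tailed shocks of arbitrary smoothness.

The answer depends on time. A curve that leaves the bulk late can be retained on the strength of its past, and trimming then gains no moments. A curve that leaves early is retained only if it comes back, which requires several large shocks that cancel. The cheapest cancellation determines the tail index. For shocks of integer order it produces a B-spline. For other orders it produces a narrow spike, and the index is given by a different formula.

Events caused by several large jumps are treated by Lindskog, Resnick and Roy (2014) and by Rhee, Blanchet and Zwart (2019). There the exponent is found by counting jumps. Here the jumps must cancel up to a bounded error, and the precision of the cancellation also enters the exponent. This is closer to the density estimates of Picard (1997) and Watanabe (2007). For level shifts, our index $2\gamma+1$ is the familiar tail index of a stable bridge.

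Section 2 gives the definitions and the model. Section 3 shows that the threshold $\alpha/2$ does not depend on the model. Section 4 contains the exact tail indices and their consequences for consistency, and Section 5 gives examples. The proofs are collected in the Appendix.

## 2 Functional trimmed means and a shock model

Let $X,X_1,\dots,X_n$ be independent and identically distributed processes on $[0,1]$ with càdlàg paths. Let $F_s$ be the distribution function of $X(s)$, assumed continuous for almost every $s$. We write $\|\cdot\|$ for the supremum norm and $\lambda$ for Lebesgue measure. The depth of a curve $g$ is
$$I(g)=1-\int_0^1\left|\tfrac12-F_s(g(s))\right|ds,$$
and $I_n$ is obtained by using the empirical distribution functions $F_{n,s}$.

Fraiman and Muniz give two versions of the trimmed mean. For $0<\alpha<1$, $\hat\mu_{n,\alpha}$ is the average of the $n-[n\alpha]$ deepest curves, with ties broken by index. For $1/2<\beta<1$, $\hat\mu_n$ is the average of the curves with $I_n(X_i)\ge\beta$. Its population version is $\mu(t)=E(X(t)\mid I(X)\ge\beta)$.

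Put
$$W_G(g)=\int_G2\min\{F_s(g(s)),\,1-F_s(g(s))\}\,ds,\qquad W=W_{[0,1]},\qquad \tau=2\beta-1 .$$
Then $I(g)\ge\beta$ if and only if $W(g)\ge\tau$. We also use the time spent in a band,
$$T_M(g)=\lambda\{s:|g(s)|\le M\}.$$
Since $W(g)\le T_M(g)+2P(\|X\|>M)$, for each $\eta<\tau$ there is an $M\ge1$ with
$$\{I(X)\ge\beta\}\subset\{T_M(X)\ge\eta\}.\tag{2.1}$$

The *shock model* of order $\nu\ge0$ is
$$X(s)=Z(s)+\sum_{j=1}^NJ_j\,(s-U_j)_+^\nu ,\tag{2.2}$$
where $(s)_+^0=\mathbf 1\{s\ge0\}$. We make two assumptions.

**H1.** $Z$ has càdlàg paths and $E\|Z\|^r<\infty$ for all $r>0$. The law of $Z(s)$ is continuous for almost every $s$, and the law of $Z$ has full support in $L^1[0,1]$.

**H2.** $U_1<\dots<U_N$ are the points of a Poisson process of rate $\theta>0$ on $[0,1]$. The $J_j$ have a common bounded density $f$, and $|y|^{1+\gamma}f(y)\to b$ as $|y|\to\infty$, with $b,\gamma>0$. The Poisson process, $Z$ and the $J_j$ are all independent.

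Under these assumptions $X$ has full support in $L^1[0,1]$, and $P(\|X\|>x)=O(x^{-\gamma})$.

## 3 Tail results for general processes

The first result reduces the tails of the estimate to a property of a single curve. It does not use (2.2).

**Theorem 3.1.** *Fix $t\in[0,1]$.*

*(a) Let $\eta<\alpha/2$, and let $E\|X\|^\epsilon<\infty$ for some $\epsilon>0$. Suppose that, for some $q>0$ and some function $\psi$,*
$$P(|X(t)|>x,\ T_M(X)\ge\eta)\le M^q\psi(x)\qquad\text{for all }M,x\ge1 .$$
*Then $P(|\hat\mu_{n,\alpha}(t)|>x)=O(\psi(x))$ as $x\to\infty$, for every $n\ge n_0(\alpha,\eta,\epsilon,q)$.*

*(b) Let $\eta>\alpha/2$ and $M\ge1$, and let $X$ have full support in $L^1[0,1]$. For every $n\ge n_0(\alpha,\eta)$ there is $c>0$ such that, for all large $x$,*
$$P(|\hat\mu_{n,\alpha}(t)|>x)\ge c\,P(|X(t)|>2nx,\ T_M(X)\ge\eta).$$

Thus the outliers that matter are those that stay in a bounded band for a time of about $\alpha/2$ or more.

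## 4 Tail results under the shock model

Define
$$\kappa=\begin{cases}(\nu+2)(\gamma+1)-1,&\nu\text{ an integer},\\[6pt]\displaystyle\min_{k\in\mathbb N,\ k>\nu+1}\ \frac{k+k(k-1)(\gamma+\frac12)}{k-1-\nu},&\text{otherwise}.\end{cases}\tag{4.1}$$
We always have $\kappa>1$. Moreover $\kappa>2$ unless $\nu=0$ and $\gamma\le1/2$.

We begin with the curves retained by the population depth.

**Theorem 4.1.** *Assume H1 and H2.*

*(a) If $\tau<t\le1$, then, for either sign, as $x\to\infty$,*
$$x^\gamma P(\pm X(t)>x,\ I(X)\ge\beta)\to c(t,\tau):=\frac{\theta b}{\gamma}\int_0^t(t-u)^{\nu\gamma}P(W_{[0,u]}(X)\ge\tau)\,du>0 .$$

*(b) If $0<t<\tau$, then $P(|X(t)|>x,\ I(X)\ge\beta)$ is $O(x^{-p})$ for every $p<\kappa$. It is at least $cx^{-\kappa}$ for some $c>0$ and all large $x$.*

For an integer order $\nu=m$ we also obtain the exact constant and the shape of the surviving outliers. For $u_0<\dots<u_{m+1}$ let
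$$\Delta(u)=\prod_{i<j}(u_j-u_i),\qquad B_u(s)=\sum_{i=0}^{m+1}\frac{(s-u_i)_+^m}{\prod_{j\ne i}(u_j-u_i)} .$$
This is the B-spline with knots $u$ (Curry and Schoenberg 1966; de Boor 1978). It vanishes outside $[u_0,u_{m+1}]$, is positive in the interior, and is at most $1/(u_{m+1}-u_0)$. For $z\in\mathbb R^{m+1}$ put $p_z(s)=\sum_{r=0}^m\binom mr(-1)^rz_rs^{m-r}$, and let
$$\rho(v,v')=\int_{\mathbb R^{m+1}}P\big(W_{[0,v]}(X)+W_{[v',1]}(X+p_z)\ge\tau\big)\,dz .$$

**Theorem 4.2.** *Assume H1 and H2, with $\nu=m$ an integer, and let $0<t<\tau$. For every bounded continuous function $\Psi$ on $L^1[0,1]$,*
$$x^\kappa E\big[\Psi(X/x);\ |X(t)|>x,\ I(X)\ge\beta\big]\to(\theta b)^{m+2}\iint_{|a|B_u(t)>1}\Psi(aB_u)\,\Delta(u)^{2\gamma+1}\rho(u_0,u_{m+1})\,\frac{da\,du}{|a|^{\kappa+1}} ,$$
*where $a\in\mathbb R$ and $0<u_0<\dots<u_{m+1}<1$. For $\Psi=1$ the limit is finite and positive.*

**Remark 4.1.** The process $Z$ and the trimming level enter the limit only through $\rho$, which involves only the two end knots. Before the restriction $|a|B_u(t)>1$ is imposed, the interior knots, given the end knots and rescaled to $[0,1]$, have density proportional to
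$$\prod_i\{v_i(1-v_i)\}^{2\gamma+1}\prod_{i<j}|v_i-v_j|^{2\gamma+1}.$$
This is Selberg's density, the eigenvalue law of a Jacobi ensemble (Forrester and Warnaar 2008).

We now answer the question for the estimate itself.

**Theorem 4.3.** *Assume H1 and H2, and let $0<t\le1$ with $t\ne\alpha/2$. There is $n_0$, depending on $t,\alpha,\nu,\gamma$, such that for all $n\ge n_0$ and $r>0$,*
$$E|\hat\mu_{n,\alpha}(t)|^r<\infty\quad\Longleftrightarrow\quad\begin{cases}r<\kappa,&\text{if }t<\alpha/2,\\ r<\gamma,&\text{if }t>\alpha/2.\end{cases}$$

The threshold $\alpha/2$ is attained through unusual samples. Convergence of $\hat\mu_n$ is governed by $\tau$.

**Corollary 4.4.** *Assume H1, H2 and $P(I(X)=\beta)=0$.*

*(a) If $0<t<\tau$, then $\mu(t)$ exists and $\hat\mu_n(t)\to\mu(t)$ a.s., for every $\gamma>0$.*

*(b) If $\tau<t\le1$ and $\gamma<1$, then $n^{1-1/\gamma}\hat\mu_n(t)$ converges in law to a nondegenerate symmetric $\gamma$-stable variable. In particular $|\hat\mu_n(t)|\to\infty$ in probability.*

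**Remark 4.2.** We do not treat the boundary times $t=\alpha/2$ and $t=\tau$. For non-integer $\nu$ we determine the index, but not an asymptotic equivalent of the tail.

## 5 Some examples

Assumption H1 holds for the basic model M1 of Fraiman and Muniz, a straight line plus a stationary Ornstein–Uhlenbeck process. Taking $\nu=0$ then gives level shifts at uniform times, as in their model M4.

Next let $Y$ be a symmetric $\gamma$-stable Lévy process, with $0<\gamma<2$, and let $X(s)=\int_0^s(s-u)^\nu dY(u)$. The jumps of $Y$ larger than 1 in absolute value satisfy H2. The remaining part $Y_0$ of $Y$ produces $Z$, and H1 holds for the following reasons.

- Integration by parts gives $\|Z\|\le\|Y_0\|$, which has all moments.
- For $s>0$, $Z(s)$ has infinite Lévy measure, and hence a continuous law.
- The support of $Y_0$ contains the step functions that start at 0 and have jumps smaller than 1. These are dense in $L^1$, and fractional integration is bounded on $L^1$ with dense range.

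| | $\nu=0$ | $\nu=1/2$ | $\nu=1$ | $\nu=3/2$ | $\nu=2$ |
|---|---|---|---|---|---|
| $\gamma=1/2$ | 2 | 6 | 3.5 | 10 | 5 |
| $\gamma=1$ | 3 | 8 | 5 | 14 | 7 |
| $\gamma=2$ | 5 | 12 | 8 | 22 | 11 |

*Table 1: The index $\kappa$.*

Table 1 shows that smoother shocks need not be easier to trim. Shocks of integer order can cancel exactly. Shocks of other orders cannot, which is why fractional B-splines do not have compact support (Unser and Blu 2000).

For Cauchy processes and $\alpha=0.2$, the trimmed mean at a fixed $t<0.1$ has finite variance for large $n$. At a fixed $t>0.1$ it has no expectation for large $n$.

## Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line.

**Proof of Theorem 3.1.**

Almost surely there are no ties at almost every time. Let $r_i(s)$ be the rank of $X_i(s)$, and call $\sigma_i=\min\{r_i,n-r_i\}$ its score. Then $I_n(X_i)=\frac12+\frac1n\int\sigma_i$. At each time without ties, the $l$-th smallest score is $[l/2]$. Put $h=[n\alpha]$.

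(a) A retained curve $X_i$ is at least as deep as each of the $h$ trimmed curves. Therefore
$$\int\sigma_i\ge\frac1{h+1}\sum_{l=1}^{h+1}[l/2]\ge\frac h4 .$$
Fix an integer $j>q/\epsilon$. Let $M_i$ be the maximum of 1 and the $j$-th largest of the $\|X_l\|$, $l\neq i$. It is independent of $X_i$. Also $P(M_i>y)=O(y^{-j\epsilon})$, so $EM_i^q<\infty$.

When $|X_i(s)|>M_i$ we have $\sigma_i(s)\le j$. Hence a retained curve satisfies $h/4\le j+\frac n2T_{M_i}(X_i)$, which gives $T_{M_i}(X_i)\ge\eta$ for large $n$. If $|\hat\mu_{n,\alpha}(t)|>x$, some retained curve has $|X_i(t)|>x$. The probability of this is at most $nE(M_1^q)\psi(x)$.

(b) Choose $n-1$ levels at mutual distance at least 2. Place $[n/2]-1$ of them below $-M-1$ and the others above $M+1$. A curve of rank $r$ among $X_2,\dots,X_n$ has score at most $1+\min\{r,n-1-r\}$. The $h$ smallest of these bounds have average at most $1+(h+1)/4$.

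Take step functions $\zeta_2,\dots,\zeta_n$ that occupy all the levels at each time. Let $\zeta_2,\dots,\zeta_{h+1}$ share the $h$ levels with the smallest bounds cyclically, for equal lengths of time. Consider the event
$$\int|X_i-\zeta_i|<n^{-2}\quad\text{and}\quad|X_i(t)|\le K\qquad(2\le i\le n).$$
It is independent of $X_1$ and has positive probability for large $K$. On it, all $|X_i-\zeta_i|<1$ outside a set of times of measure at most $1/n$. If also $T_M(X_1)\ge\eta$, then
$$\int\sigma_1\ge(\eta-1/n)[n/2],\qquad\int\sigma_i\le(h+7)/4\quad(2\le i\le h+1).$$
Since $\eta>\alpha/2$, for large $n$ the curve $X_1$ is strictly deeper than $h$ others, and so is retained. Then $|\hat\mu_{n,\alpha}(t)|\ge|X_1(t)|/n-K$, which proves (b). ∎

**Auxiliary results.**

Fix $t\in(0,1)$ and put $\phi(v)=(t-v)_+^\nu$. Let $v_1,\dots,v_k\in[0,1]$ be distinct. For a nonempty set $D$ of indices, write
$$[v_D]g=\sum_{i\in D}\frac{g(v_i)}{\prod_{j\in D\setminus\{i\}}(v_i-v_j)}$$
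for the divided difference. Let $d_i=d_i^D$ be the absolute value of the $i$-th denominator. Let $\delta_D$ be the diameter of $v_D$, and $\Delta_D$ the product of its pairwise distances. Then $\prod_{i\in D}d_i=\Delta_D^2$. If $\nu=m$ and $|D|=m+2$, then $|[v_D]\phi|=B_{v_D}(t)$.

We call $y\in\mathbb R^k$ *$(l,R)$-balanced* if $|\sum_jy_jv_j^r|\le R$ for $0\le r<l$.

**Lemma A.1.** *Let $|D|=l\ge2$. The probability that $(J_1,\dots,J_k)$ is $(l-1,R)$-balanced and that $d_i|J_i|\ge a$ for all $i\in D$ is at most*
$$CR^{l-1}a^{1-l(1+\gamma)}\Delta_D^{2\gamma+1},$$
*where $C$ depends only on $l$ and $f$.*

*Proof.* We have $f(y)\le C|y|^{-1-\gamma}$. Fix $i_0\in D$, and condition on the $J_j$ with $j\notin D\setminus\{i_0\}$. By the Vandermonde determinant, balance confines the other $l-1$ variables to a set of volume $(2R)^{l-1}d_{i_0}/\Delta_D$. Where $d_i|J_i|\ge a$, their joint density is at most $C\prod_{i\ne i_0}(d_i/a)^{1+\gamma}$. Finally, $P(d_{i_0}|J_{i_0}|\ge a)\le C(d_{i_0}/a)^\gamma$. Multiply the three bounds. ∎

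The next lemma uses the classical device of choosing interpolation nodes of maximal volume.

**Lemma A.2.** *Let $\nu=m$ be an integer. Suppose that $y$ is $(m+1,R)$-balanced and $|\sum y_j\phi(v_j)|>\xi\ge2\cdot3^mR$. Then there is $D$, with $|D|=m+2$, such that $d_i|y_i|B_{v_D}(t)\ge\xi/(2k)$ for all $i\in D$.*

*Proof.* Discard the indices with $y_j=0$. Divided differences of $\phi$ of order $r\le m$ are bounded by $\binom mr$. Let $Q$ interpolate $\phi$ at no more than $m+1$ nodes. By Newton's formula, the absolute values of its coefficients sum to at most $\sum_r\binom mr2^r=3^m$. Thus $|\sum y_jQ(v_j)|\le\xi/2$, and in particular there are at least $m+2$ nodes.

Choose $A$ of size $m+1$ to maximize $\Delta_A\prod_{i\in A}|y_i|$, and interpolate at $v_A$. Some $j\notin A$ has $|y_j|\,|\phi(v_j)-Q(v_j)|\ge\xi/(2k)$. For $D=A\cup\{j\}$, the interpolation error $|\phi(v_j)-Q(v_j)|$ equals $d_jB_{v_D}(t)$. The maximized quantity for the set $D\setminus\{i\}$ is $\Delta_D\prod_{l\in D}|y_l|/(d_i|y_i|)$. Hence $d_i|y_i|\ge d_j|y_j|$ for all $i\in D$. ∎

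In the next three lemmas, $\nu$ is not an integer. We use Newton's form
$$\sum_{j=1}^ky_jg(v_j)=\sum_{r=1}^kz_r\,[v_1,\dots,v_r]g\qquad\text{for all }g.\tag{A.1}$$
It defines a triangular change of variables, with $dy=dz/\Delta_{\{1,\dots,k\}}$.

**Lemma A.3.** *Suppose that $|\sum y_j(s-v_j)^\nu|\le1$ on a subset of $[\max v_j+\eta,1]$ of measure at least $\eta>0$. Then $y$ is $(k,C)$-balanced, with $C$ depending only on $k,\eta,\nu$.*

*Proof.* Order the nodes. It suffices to bound $z$ in (A.1). If this is impossible, divide a sequence of counterexamples by $|z|$ and pass to a subsequence along which $z/|z|$ and the nodes converge. Divided differences of smooth functions are continuous in the nodes, with coincidences allowed. We obtain $z\ne0$ and $v_1\le\dots\le v_k$ such that
$$g^*(s)=\sum_rz_r[v_1,\dots,v_r](s-\cdot)^\nu$$
satisfies $\lambda\{s\in[v_k+\eta/2,1]:|g^*(s)|\le\epsilon\}\ge\eta$ for every $\epsilon>0$. By analyticity, $g^*=0$ on $(v_k,\infty)$.

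The functionals $[v_1,\dots,v_r]$ are linearly independent even when nodes coincide. Since $\nu$ is not an integer, $g^*$ is a combination of functions $(s-v)^{\nu-i}$ with coefficients not all zero. Here $v$ is a node and $i\ge0$ is an integer. Take the largest $v$ that occurs. The identity $g^*=0$ extends to $(v,\infty)$. The terms belonging to $v$ have a sum of non-integer exact order at $v$, while the other terms are analytic there. This is a contradiction. ∎

**Lemma A.4.** *Suppose that $y\in\mathbb R^k$ is $(k,R)$-balanced and $|\sum y_j\phi(v_j)|>\xi>8^kR$. Then there is $D$, with $|D|\ge2$, such that $a=2^{|D|}8^{-k}\xi/|[v_D]\phi|$ satisfies*
$$R\delta_D<a\le R,\qquad d_i|y_i|\ge a\quad(i\in D).$$

*Proof.* Call $D$ *good at level* $\xi'$ if $\xi'/|[v_D]\phi|$ is at most $R$ and at most every $d_i|y_i|$, $i\in D$. Goodness is preserved when the level decreases.

We first show by induction on $k$ that some set is good at level $4^{1-k}\xi$. This step does not use $\xi>8^kR$. The case $k=1$ is immediate.

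For $k\ge2$, let $j$ minimize $d_j|y_j|$ for the full index set, and put
$$a^*=y_j\prod_{l\ne j}(v_j-v_l)=\sum_iy_i\prod_{l\ne j}(v_i-v_l).$$
Balance gives $|a^*|\le2^{k-1}R$. Write
$$\sum_iy_ig(v_i)=a^*[v_1,\dots,v_k]g+\sum_{i\ne j}y_i'g(v_i).$$
Then $|y_i'|\le2|y_i|$, and $y'$ is $(k-1,R)$-balanced. If $|a^*[v_1,\dots,v_k]\phi|>\xi/2$, the full set is good at level $2^{-k}\xi\ge4^{1-k}\xi$. Otherwise apply the induction hypothesis to $y'/2$ and $\xi/4$.

Now take a smallest set $D$ that is good at level $2^{|D|}8^{-k}\xi$. It is not a singleton, because $|\phi|\le1$ and $\xi>8^kR$. By the recurrence for divided differences, deleting one of its two end nodes gives a set $D'$ with
$$|[v_{D'}]\phi|\ge\tfrac12\delta_D\,|[v_D]\phi|.\tag{A.2}$$
Also $d_i^D\le\delta_Dd_i^{D'}$ for $i\in D'$. If $a\le R\delta_D$, then $D'$ would be good at half the level of $D$. This contradicts minimality. ∎

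**Lemma A.5.** *For $1\le p<\kappa$ and $l\ge1$,*
$$\int_{[0,1]^l}\big|[v_1,\dots,v_l]\phi\big|^p\,\Delta_{\{1,\dots,l\}}^{2\gamma+1}\,dv<\infty .$$

*Proof.* If $l<\nu+1$, then $\phi\in C^{l-1}$ and the integrand is bounded. Let $l>\nu+1$ and $w_j=t-v_j$. Up to sign, the divided difference is the sum of the residues of $\zeta^\nu/\prod_j(\zeta-w_j)$ in the right half-plane. Integrating along the imaginary axis gives
$$\big|[v_1,\dots,v_l]\phi\big|\le\frac1\pi\int_0^\infty y^\nu\prod_j\max(|w_j|,y)^{-1}dy .$$
The part $y>1$ is bounded.

By symmetry, assume $|w_1|\le\dots\le|w_l|$. Then $\Delta^{2\gamma+1}\le C\prod_j|w_j|^{e_j-1}$, with $e_j=1+(j-1)(2\gamma+1)$. For $y\le1$,
$$\int_0^1w^{e_j-1}\max(w,y)^{-p}dw\le C\max(1,y^{e_j-p})\,(1+|\log y|).$$
Let $i$ be the number of $j\le l$ with $e_j<p$, and put
$$\chi_i=e_1+\dots+e_i=i+i(i-1)(\gamma+\tfrac12).$$
By Minkowski's integral inequality, it suffices that
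$$\int_0^1y^{\nu-i+\chi_i/p}(1+|\log y|)^{l/p}dy<\infty,$$
that is, $\chi_i/p>i-1-\nu$. This is clear if $i<\nu+1$. Otherwise it follows from $p<\kappa$. ∎

**Proposition A.6.** *Assume H1 and H2, and let $\eta>0$ and $p<\kappa$. Then*
$$P(|X(t)|>x,\ T_M(X)\ge t+\eta)\le CM^\kappa x^{-p}\qquad(M,x\ge1).$$

*Proof.* Call the event $A$. On $A$, we have $|X|\le M$ on a subset of $(t,1]$ of measure at least $\eta$.

*Integer order $\nu=m$.* Condition on $\mathcal G=\sigma(Z,N,U_1,\dots,U_N)$, and put $U_0=0$, $U_{N+1}=1$. On $[U_k,U_{k+1})$ the sum of the shocks is $p_z$, where $z_r=\sum_{j\le k}J_jU_j^r$.

For some $k$ with $U_{k+1}>t$, this polynomial is bounded by $M+\|Z\|$ on a set of measure at least $\eta/(N+1)$. Such a set contains $m+1$ points at mutual distance at least $c/(N+1)$. By Lagrange interpolation, $(J_1,\dots,J_k)$ is $(m+1,R)$-balanced, where
$$R=C(N+1)^m(M+\|Z\|),\qquad C\ge1 .$$
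If $x\ge4\cdot3^mR$, then $|\sum_{j\le k}J_j\phi(U_j)|>x/2$. Lemma A.2 gives $D\subset\{1,\dots,k\}$, of size $m+2$, with
$$d_i|J_i|\,B_{U_D}(t)\ge x/(4N)\qquad(i\in D).\tag{A.3}$$
By Lemma A.1, each pair $(k,D)$ contributes a conditional probability of at most
$$CR^{m+1}(N/x)^\kappa\,B_{U_D}(t)^\kappa\Delta_D^{2\gamma+1}.$$
The product of the last two factors is at most 1. Indeed $B_{U_D}\le1/\delta_D$, $\Delta_D\le\delta_D^{(m+1)(m+2)/2}$ and $(2\gamma+1)(m+1)(m+2)/2\ge\kappa$.

Sum over $(k,D)$, and bound the probability by 1 when $x<4\cdot3^mR$. For all $x\geq1$ this gives
$$x^\kappa P(A\mid\mathcal G)\le C(N+1)^{\kappa+m+3}R^\kappa .\tag{A.4}$$
The expectation of the right side is at most $CM^\kappa$.

*Non-integer order.* We may assume $p\ge1$. Fix $0<\epsilon<1/2$ and an integer $k_0\ge p/(\epsilon\gamma)$. Call a shock large if $|J_j|>x^\epsilon$. Outside an event of probability $O(x^{-p})$, we have $\|Z\|\le x^\epsilon$ and $N\le x^\epsilon$, and at most $k_0$ shocks are large. Then $X$ differs from the sum of its large shocks by at most $2x^{2\epsilon}$.

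The large shocks cut $(t,1]$ into at most $k_0+1$ intervals. In one of them, $|X|\le M$ on a set of measure at least $2\eta'=\eta/(k_0+1)$. Remove from that interval an initial piece of length $\eta'$. Apply Lemma A.3 to the $k\le k_0$ large shocks that occur at or before its left end. Their sizes are $(k,R)$-balanced, with $R=CMx^{2\epsilon}$ and $C\ge3$.

We claim that $P(A)\le C(R/x)^p$. For this we may assume $x>2\cdot8^{k_0}R$. The $k$ shocks then satisfy $|\sum J_j\phi(U_j)|>x/2$, so Lemma A.4 applies with $\xi=x/2$.

Condition on the shock times. Fix a set of $k\le k_0$ shocks and a subset $D$ of size $l\ge2$. The number $a$ in Lemma A.4 is then determined, and only the case $1\le R/a<1/\delta_D$ contributes. Put
$$q=l(1+\gamma)-1,\qquad\Gamma(D)=|[U_D]\phi|^p\Delta_D^{2\gamma+1}.$$
Since $R\ge1$ and $q\ge l-1$, Lemma A.1 bounds the contribution by
$$C(R/a)^q\Delta_D^{2\gamma+1}\le C(R/x)^p\max(1,\delta_D^{p-q})\,\Gamma(D).$$
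For $D'$ as in (A.2), we have $\Delta_D\le\delta_D^{l-1}\Delta_{D'}$. Also $(l-1)(2\gamma+1)-q=(l-2)\gamma\ge0$. Therefore $\delta_D^{p-q}\Gamma(D)\le2^p\Gamma(D')$.

The expected sum of $\Gamma(D)$, over all sets of at most $k_0$ shocks and all their nonempty subsets $D$, is a finite combination of the integrals in Lemma A.5. This proves the claim. Thus $P(A)\le CM^px^{-p(1-2\epsilon)}$. Since $p<\kappa$ and $\epsilon$ are arbitrary, the proposition follows. ∎

We need two more facts.

*Positivity.* If $\lambda(G)>\tau$, there are $\epsilon>0$ and an event of positive probability, depending only on $Z$, on which $\|Z\|\le1/\epsilon$ and
$$W_G(Z+g)\ge\tau\quad\text{whenever }|g|\le\epsilon\text{ on }G.\tag{A.5}$$
Indeed, $W_G$ is continuous on $L^1$, and it equals $\lambda(G)$ at the pointwise median of $X$, which is a bounded function. The claim follows from the full support of $Z$.

*Mecke's formula* (Last and Penrose 2017, Theorem 4.4). Let $X^D$ be $X$ with the shocks in $D$ deleted. For measurable $\Phi\ge0$,
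$$E\sum_{|D|=l}\Phi(U_D,X^D)=\theta^l\int_{0<u_1<\dots<u_l<1}E\Phi(u,X)\,du .$$

**Proof of Theorem 4.1.**

(a) Condition on $\mathcal G$. For $x>2\|Z\|$, the event $|X(t)|>x$ forces $|J_i|\ge x/(2N)$ for some $i$ with $U_i\le t$. Hence
$$x^\gamma P(|X(t)|>x\mid\mathcal G)\le(2\|Z\|)^\gamma+CN^{1+\gamma},$$
which is integrable. The conditional probability of two such shocks is $O(x^{-2\gamma})$.

For a given $i$, substitute $J_i=xa$ and fix the other sizes. On $|a|\ge1/(2N)$, the function $x^{1+\gamma}f(xa)$ converges dominatedly to $b|a|^{-1-\gamma}$. Moreover $X(t)/x\to a(t-U_i)^\nu$, and $W(X)$ converges from above to $W_{[0,U_i]}(X^{\{i\}})$. Convergence from above implies convergence of the indicator of $\{W(X)\ge\tau\}$.

Integration in $a$ and Mecke's formula give $c(t,\tau)$. Its integrand is positive for $\tau<u<t$, by (A.5) on the event $N=0$.

(b) The upper bound follows from (2.1) and Proposition A.6. For integer $\nu$, the lower bound is contained in Theorem 4.2, proved below.

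Suppose that $\nu$ is not an integer, and let $k$ attain the minimum in (4.1). Take $0<\eta<(1-\tau)/2$, and apply (A.5) to $G=[0,1]\setminus(t-\eta,t+\eta)$. For small $\delta$, with probability at least $c\delta^k$ there are exactly $k$ shocks, at times $v_j$ with
$$t-v_j\in[(2j-1)\delta,\,2j\delta],\qquad1\le j\le k .$$
Express their sizes through (A.1), and require $z\in[\epsilon',2\epsilon']^k$ for a small fixed $\epsilon'$. The sum of the shocks vanishes before $t-\eta$, and is at most $C\epsilon'\le\epsilon$ in absolute value after $t+\eta$. So $I(X)\ge\beta$ on the event in (A.5).

By the mean value theorem, $|[v_1,\dots,v_r]\phi|$ is of exact order $\delta^{\nu-r+1}$. Hence $|X(t)|\ge c\delta^{\nu-k+1}$ for small $\delta$. The term $r=k$ of (A.1) also dominates each size, so every $|J_j|$ is of exact order $\delta^{1-k}$. The probability of the whole configuration is therefore at least
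$$c\,\delta^k\,\delta^{-k(k-1)/2}\,\delta^{k(k-1)(1+\gamma)}=c\,\delta^{\kappa(k-1-\nu)} .$$
Take $\delta$ to be a small multiple of $x^{-1/(k-1-\nu)}$. ∎

**Proof of Theorem 4.2.**

Let $A_x=\{|X(t)|>x,\ I(X)\ge\beta\}$. By (2.1), it is contained in an event of the kind considered in Proposition A.6, with fixed $M$ and $\eta$. By (A.4) and dominated convergence, it suffices to find the limit conditionally on $\mathcal G$. The same bound shows that the limit is finite.

Let $x\ge4\cdot3^mR$. For $|D|=m+2$, let $A_{x,D}$ be the part of $A_x$ on which both of the following hold:

- $|J_i|\ge x/(4N)$ for all $i\in D$;
- $(J_1,\dots,J_k)$ is $(m+1,R)$-balanced for some $k\ge\max D$.

Since $d_iB_{U_D}\le1$, (A.3) shows that these events cover $A_x$.

Fix $D$, and relabel its times and sizes as $u_i$ and $J_i$, $0\le i\le m+1$. Change variables by
$$J_0=xa/d_0,\qquad z_r=\sum_iJ_iu_i^r\quad(0\le r\le m).$$
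Then
$$dJ_D=\frac{x\,da\,dz}{\Delta(u)},\qquad J_i=\frac{xa}{\prod_{j\ne i}(u_j-u_i)}+L_i(z),$$
where $L_i$ is linear and does not depend on $x$. Thus $x^\kappa$ times the density of $(a,z)$ is $x^{\kappa+1}\prod_if(J_i)/\Delta(u)$. For $a\ne0$ it converges to
$$b^{m+2}\,|a|^{-\kappa-1}\Delta(u)^{2\gamma+1}.$$

On $A_{x,D}$ it is bounded by $C|a|^{-1-\gamma}\mathbf 1\{|a|\ge d_0/(4N)\}$, with $C$ depending on $\mathcal G$. Given the sizes outside $D$, balance confines $z$ to a union of at most $N$ cubes of side $2R$, which does not depend on $a$ or $x$. So dominated convergence applies jointly in $a$, $z$ and the sizes outside $D$.

Fix these variables, with $a\ne0$. For large $x$, every size outside $D$ is smaller than $x/(4N)$. The indicators of $A_{x,D}$ and $A_x$ then agree, and no other event $A_{x,D'}$ occurs. In particular, the overlaps between these events do not contribute to the limit.

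We have $X/x\to aB_u$ uniformly. The curve $X$ equals $X^D$ before $u_0$ and $X^D+p_z$ after $u_{m+1}$, and it diverges in between. Hence $W(X)$ converges from above to
$$W^*=W_{[0,u_0]}(X^D)+W_{[u_{m+1},1]}(X^D+p_z).$$
For almost every $a$, the indicator of $A_{x,D}$ therefore tends to $\mathbf 1\{|a|B_u(t)>1,\ W^*\ge\tau\}$. Summing over $D$ and applying Mecke's formula gives the stated limit.

Finally, (A.5) with $N=0$ and $z$ small shows that $\rho(u_0,u_{m+1})>0$ whenever $u_{m+1}-u_0<1-\tau$. So the limit is positive for $\Psi=1$. ∎

**Proof of Theorem 4.3.**

Let $t<\alpha/2$. Apply Theorem 3.1(a) with $t<\eta<\alpha/2$ and $q=\kappa$, using Proposition A.6. The tail of $|\hat\mu_{n,\alpha}(t)|$ is $O(x^{-p})$ for every $p<\kappa$, and $n_0$ does not depend on $p$. Next choose $\alpha/2<\eta<\tau<1$. Theorem 3.1(b), (2.1) and Theorem 4.1(b) bound this tail below by $cx^{-\kappa}$.

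Let $t>\alpha/2$. The tail is $O(x^{-\gamma})$, because $|\hat\mu_{n,\alpha}(t)|\le\max_i\|X_i\|$. Choose $\alpha/2<\eta<\tau<t$. Theorem 3.1(b), (2.1) and Theorem 4.1(a) bound it below by $cx^{-\gamma}$. ∎

**Proof of Corollary 4.4.**

We follow the comparison argument in Theorem 3.2 of Fraiman and Muniz (2001). The Glivenko–Cantelli theorem, Fubini's theorem and dominated convergence give
$$\sup_g|I_n(g)-I(g)|\le\int_0^1\sup_y|F_{n,s}(y)-F_s(y)|\,ds\to0\quad\text{a.s.}$$
(see also Nagy et al. 2016). So the retained proportion tends to $P(I(X)\ge\beta)$, which is positive by (A.5).

Let $\delta>0$. Eventually, the sum of the retained values $X_i(t)$ differs from $\sum_iX_i(t)\mathbf 1\{I(X_i)\ge\beta\}$ by at most $\sum_iV_i$, where
$$V_i=|X_i(t)|\,\mathbf 1\{\beta-\delta\le I(X_i)<\beta+\delta\}.$$

(a) For small $\delta$, Theorem 4.1(b) and $\kappa>1$ show that both sums have integrable terms. Moreover $EV_1\to0$ as $\delta\to0$. The strong law of large numbers gives the result.

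(b) By Theorem 4.1(a) and the stable limit theorem (Feller 1971, Chapter XVII), $n^{-1/\gamma}\sum_iX_i(t)\mathbf 1\{I(X_i)\ge\beta\}$ has a nondegenerate symmetric stable limit. Similarly, $n^{-1/\gamma}\sum_iV_i$ converges in law to a fixed positive stable variable multiplied by
$$\{c(t,\tau-2\delta)-c(t,\tau+2\delta)\}^{1/\gamma}.$$
For $s>0$ we have $0<F_s<1$, so $u\mapsto W_{[0,u]}(X)$ is strictly increasing. By Fubini's theorem, $c(t,\cdot)$ is therefore continuous at $\tau$. The factor above tends to 0 with $\delta$, and (b) follows. ∎
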